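# On polynomial-time Belavkin filtering for mean-field systems with local noise and monitored interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional state of $N$ continuously monitored $d$-level particles solves a Belavkin equation with $d^{2N}-1$ unknowns. Mean-field theory approximates its few-particle marginals as $N\to\infty$. We compute the whole state at finite $N$, for mean-field pair interactions, product initial states and arbitrary bounded local feedback. For any diffusive one-particle measurement and a small enough time step, a filter built from $R$ product replicas has mean-square trace-norm error at most $12e^{gt}/R$, where $g$ does not depend on $N$. Our main result removes the exponential growth in time under two algebraic assumptions: the imperfectly detected channels and the identity span the one-particle operators, and the observables entering the interaction are measured. The state is then computed causally, with error $\varepsilon$ at each grid time in $[0,T]$, in a number of arithmetic operations polynomial in $N$, $T$ and $1/\varepsilon$. The coupling may be arbitrarily strong and the noise arbitrarily weak, at the price of a higher degree. Under the first assumption alone, the records of a system with sampled feedback can be simulated classically in polynomial time.

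*Keywords:* Quantum filtering, Mean-field Belavkin equation, Imperfect measurement, Particle methods, Classical simulation.

## I. Introduction

Consider $N$ classical agents with mean-field interaction, each observed in noise:
$$dx^j_t=\frac1N\sum_i b(x^j_t,x^i_t)\,dt+dB^j_t,\qquad dY^j_t=f(x^j_t)\,dt+dW^j_t .$$
Simulating this system is easy. Filtering it is harder, since standard particle filters typically need a number of samples exponential in the dimension [8]. For quantum particles both tasks are difficult. The interaction entangles the particles, and their individual records destroy the permutation symmetry of the conditional state. A controller that uses this state must apparently update a $d^N\times d^N$ matrix in real time.

Kolokoltsov [2], [3] derived a one-particle Belavkin equation of McKean–Vlasov type in the limit $N\to\infty$. Chalal, Amini and Guo [1] studied it for imperfect detection and proposed it as a way around the exponential cost of feedback. Propagation of chaos has since been proved in infinite dimension [4] and for mixed states at every efficiency [5], and a central limit theorem is known [6]. These results concern marginals on a fixed time interval, and their error is set by $N$. Scalability remains a central difficulty of measurement-based feedback [7].

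On the algorithmic side, phase-space and spin-wave methods simulate large conditioned systems [9], [10]. Rigorous efficient algorithms exist for local observables of all-to-all Hamiltonians at constant time and accuracy [11], for local observables of damped dynamics [12], and for local systems above a noise threshold [13]. The latter results do not treat the state conditioned on a given record.

We ask whether the $N$-particle filter itself can be computed efficiently, to a prescribed accuracy. For product initial states and bounded local controls, we prove three results.

- Theorem 1 gives a particle filter for the full state whose sample size is independent of $N$ and exponential in time. It needs no assumption on the channels.
- Theorem 2, the main result, gives cost polynomial in $N$, $T$ and $1/\varepsilon$. It assumes that the undetected noise acts in all directions and that the interacting observables are measured, however weakly. The mean-field equation need not be stable.
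- Theorem 3 simulates the records under sampled feedback in polynomial time, assuming only the noise condition.

The main step is to split the state into a few-body part and a remainder, and to show that the remainder is halved, in a suitable norm, in each unit of time. A Monte Carlo run is then needed only for a logarithmic time.

Several ingredients come from earlier work. Theorem 1 adapts to conditional mixed states the stochastic Hartree scheme of Carusotto, Castin and Dalibard [14], whose bound (74) is its analogue for closed bosonic systems. Its time step has the Kraus form of [15]. The splitting follows the Nakajima–Zwanzig and transfer-tensor methods [16]. To prove that the remainder decays, we combine Pickl's counting of excitations [17], coherent absorbers [18], the emulation of an interaction by measurement and feedback [19], and Barvinok's interpolation [20]. Purification and dilation of the lost signal are used for propagation of chaos in [5].

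### A. Preliminaries

Let $M_d$ be the set of complex $d\times d$ matrices and $S_d$ the set of density matrices. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The $\ell^1$ norm of a real vector is $|y|$. For $O\in M_d$, we write $O^{(j)}$ for its action on particle $j$ and $\mathbf O=\sum_jO^{(j)}$. We set $\mathcal D[L]x=LxL^\dagger-\frac12\{L^\dagger L,x\}$.

The *model* consists of $d$, the interaction, the channels, their efficiencies and the bound on the controls. Constants $C,C_i,c_0$ depend only on the model, and $C$ may change from line to line. Cost is the number of arithmetic operations, comparisons and random draws in exact real arithmetic.

## II. Quantum filtering and control

A $d$-level system with controlled Hamiltonian $h_t$ is coupled to finitely many channels $L_c\in M_d$, detected with efficiencies $\eta_c\in[0,1]$. A channel with $\eta_c=0$ is pure noise. Put
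$$V_c=\sqrt{\eta_c}\,L_c,\qquad K_c=V_c+V_c^\dagger .$$
The records are $dY^c=dW^c+\operatorname{tr}(K_c\rho)\,dt$, and the conditional state solves
$$d\rho=\Big(-i[h_t,\rho]+\sum_c\mathcal D[L_c]\rho\Big)dt+\sum_c\big(V_c\rho+\rho V_c^\dagger-\operatorname{tr}(K_c\rho)\rho\big)dW^c .$$
It is the normalization of the solution of a linear equation [21] of the form
$$dx=\Big(\Xi x+x\Xi^\dagger+\sum_cV_cxV_c^\dagger+\mathcal Jx\Big)dt+\sum_c(V_cx+xV_c^\dagger)\,dY^c,\tag{1}$$
where $\mathcal J$ is completely positive.

**Remark 1.** In any finite dimension, and for locally bounded progressive coefficients, the propagator of (1) is completely positive and preserves positive definiteness. Indeed, let $G$ be the invertible solution of $dG=\Xi G\,dt+\sum_cV_cG\,dY^c$, $G_0=I$. Then $y=G^{-1}x(G^{-1})^\dagger$ solves the ordinary equation $\dot y=G^{-1}\mathcal J(GyG^\dagger)(G^{-1})^\dagger$.

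## III. $N$-particle system and filtering algorithms

### A. The controlled $N$-particle equation

Let $A$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$ and invariant under exchange of the factors. The Hamiltonian is $\sum_j(h^j_t)^{(j)}+N^{-1}\sum_{i<j}A_{ij}$.

Diagonalizing the real symmetric coefficient matrix of $A$ in a Hermitian basis gives $A=\sum_a\theta_aB_a\otimes B_a$, with $\theta_a=\pm1$ and $B_a$ Hermitian. After absorbing bounded one-particle terms into $h^j$, we have
$$H_t=\sum_j(h^j_t)^{(j)}+H_{\rm int},\qquad H_{\rm int}=\frac1{2N}\sum_a\theta_a\mathbf B_a^2 .$$
Set $g=\sum_a\|B_a\|^2$.

We work under a reference probability, with expectation $\mathbb E$, for which the records $Y^{jc}$ are independent $(\mathcal F_t)$-Brownian motions. The filtration also contains the coins tossed by the algorithm, each independent of everything preceding it. The controls $h^j_t$ are any progressive Hermitian matrices with $\|h^j_t\|\le h_{\max}$. They may depend on all past records and on the past output of the algorithm.

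The linear filter starts from $X_0=\bigotimes_j\rho^j_0$, with $\rho_0^j\in S_d$, and solves
$$dX=\Big(-i[H_t,X]+\sum_{j,c}\mathcal D[L_c^{(j)}]X\Big)dt+\sum_{j,c}\big(V_c^{(j)}X+XV_c^{(j)\dagger}\big)dY^{jc}.\tag{2}$$
The physical probability $\mathbb P$ has density $\operatorname{tr}X_t$ on $\mathcal F_t$. Under $\mathbb P$, the record $Y^{jc}$ has drift $\operatorname{tr}(K_c^{(j)}\rho_t)$, and $\rho_t=X_t/\operatorname{tr}X_t$ solves the $N$-particle Belavkin equation [21]. The equation of [1] is the case of one channel.

The propagator $\Phi_{t,t'}$ of (2) is positive and preserves the trace in conditional mean. Splitting into positive and negative parts gives, for Hermitian $\mathcal F_{t'}$-measurable $X$,
$$\mathbb E\|\Phi_{t,t'}X\|_1\le\mathbb E\|X\|_1.\tag{3}$$

Our two assumptions are the following.

**(A1) Noise in all directions.** The identity and the $L_c$ with $\eta_c<1$ span $M_d$.

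**(A2) Monitored interaction.** We have $A\in\mathcal K\otimes\mathcal K$, where $\mathcal K$ is the real span of the identity and the $K_c$.

Neither assumption involves the size of any coefficient.

Let $(E_\mu)$ be an orthonormal basis of traceless Hermitian matrices, so that $\sum_\mu\mathcal D[E_\mu]x=\operatorname{tr}(x)I-d\,x$. Under (A1), the coefficient matrix of the undetected noise in this basis is positive definite. Hence, for some $\kappa>0$ and some Lindblad generator $\mathcal L'$,
$$\sum_c(1-\eta_c)\mathcal D[L_c]=\kappa\sum_\mu\mathcal D[E_\mu]+\mathcal L'.\tag{4}$$

Under (A2) we take $B_a\in\mathcal K$. Shifting $B_a$ by a scalar changes only the one-particle terms and an irrelevant constant. We may therefore write, with real $\beta_{ac}$,
$$B_a=\sum_c\beta_{ac}K_c,\qquad F_c:=\sum_a\theta_a\beta_{ac}B_a.\tag{5}$$

The algorithms below use a time grid of step $\delta$, with $1/\delta$ an integer. On each step they read the increments $\Delta Y^{jc}$ and the integrals $\int h^j\,dt$. They produce a Hermitian operator $\hat X_t$, and we set $\hat\rho_t=\hat X_t/\operatorname{tr}\hat X_t$. If this trace is not positive, $\hat\rho_t$ is the maximally mixed state.

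### B. The replica filter

Given a product state $\bigotimes_je^j$ and an integer $R$, initialize $x^j_{rr'}=e^j$ for $1\le r,r'\le R$. Fix $\omega_a\in\mathbb C$ with $\omega_a^2=-i\theta_a$. At the start of each step compute, with $0/0=0$,
$$b_{ra}=\frac1N\sum_j\frac{\operatorname{tr}(B_ax^j_{rr})}{\operatorname{tr}x^j_{rr}},\qquad D_{ra}=\frac{\omega_a}{\sqrt N}(B_a-b_{ra}).$$
At the end of the step, toss independent fair coins $\xi_{ra}=\pm\sqrt\delta$ and form
$$\begin{aligned}G^j_r={}&I-i\!\int\! h^jdt-\frac\delta2\sum_cL_c^\dagger L_c+\sum_cV_c\,\Delta Y^{jc}\\&+\sum_a\Big(\xi_{ra}D_{ra}+\frac\delta2D_{ra}^2-i\delta\theta_ab_{ra}\big(B_a-\tfrac12b_{ra}\big)\Big).\end{aligned}$$
The update and the output are
$$x^j_{rr'}\leftarrow G^j_rx^j_{rr'}G^{j\dagger}_{r'}+\delta\sum_c(1-\eta_c)L_cx^j_{rr'}L_c^\dagger,\qquad \hat X=\frac1{R^2}\sum_{r,r'}\bigotimes_jx^j_{rr'}.\tag{6}$$
The tensor products are never expanded, so one step costs $O(NR^2)$.

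### C. A mean-field reference and the few-body part

Assume (A1) and (A2). We construct invertible reference states $\sigma^j_n\in S_d$ at integer times. For a target accuracy $\varepsilon$, start from
$$\sigma^j_0=\Big(1-\frac{\varepsilon}{32N}\Big)\rho^j_0+\frac{\varepsilon}{32N}\frac Id .$$
Put $\bar Y^c=N^{-1}\sum_jY^{jc}$. On $[n,n+1]$, let $\gamma=\gamma^j$ start from $\sigma^j_n$ and solve
$$\begin{aligned}d\gamma={}&\Big(-i[h^j,\gamma]+\sum_c\mathcal D[L_c]\gamma\Big)dt+\sum_c(V_c\gamma+\gamma V_c^\dagger)\,dY^{jc}\\&-i\sum_c[F_c,\gamma]\,d\bar Y^c-\frac1N\sum_c\Big(i[F_c,V_c\gamma+\gamma V_c^\dagger]+\frac12[F_c,[F_c,\gamma]]\Big)dt.\end{aligned}\tag{7}$$
This is a linear mean-field Belavkin equation in which the field is read directly from the averaged records.

Let $U$ be the unitary solution of the Stratonovich equation $dU=-i\sum_cF_cU\circ d\bar Y^c$, $U_n=I$. Then $U^\dagger\gamma U$ solves the first line of (7) with coefficients conjugated by $U$. By Remark 1, $\gamma$ is positive definite.

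Let $\hat\gamma$ be the Euler approximation of $\gamma_{n+1}$ on the grid. Set
$$\sigma^j_{n+1}=\Big(1-\frac1{4N^2}\Big)\frac{\hat\gamma}{\operatorname{tr}\hat\gamma}+\frac1{4N^2}\frac Id$$
if this is defined and positive definite, and $\sigma^j_{n+1}=I/d$ otherwise. For the analysis, let $\chi_{n+1}$ be the indicator of the event
$$\max_j\big\|\sigma^j_{n+1}-\gamma^j_{n+1}/\operatorname{tr}\gamma^j_{n+1}\big\|_1\le N^{-2}.\tag{8}$$

At time $n$, define $\mathcal T^j_zx=zx+(1-z)\operatorname{tr}(x)\sigma^j_n$ and expand $\bigotimes_j\mathcal T^j_z=\sum_lz^l\Pi_l$. If $X_S$ denotes the marginal of $X$ on a set $S$ of particles, then
$$\Pi_lX=\sum_{|S|=l}\Big[\bigotimes_{j\in S}(\mathrm{id}-\sigma_n^j\operatorname{tr})\Big](X_S)\otimes\bigotimes_{j\notin S}\sigma^j_n .$$
The *few-body part* of $X$ is
$$\Lambda_nX=\sum_{l\le k}w_l\Pi_lX .$$
The integer $k$ and the real weights $w_l$ depend only on the model. They are chosen in Lemma 1.

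Fix $d^2$ density matrices that form a basis of the Hermitian matrices. Let $(e^n_\alpha)$ list the product states obtained from $\bigotimes_j\sigma^j_n$ by replacing at most $k$ factors with basis states. Expanding the factors in $S$ in this basis gives, for Hermitian $X$,
$$\Lambda_nX=\sum_\alpha f^n_\alpha(X)\,e^n_\alpha,\qquad|f^n(X)|\le\Gamma\|X\|_1,\qquad\Gamma=CN^k\ge1.\tag{9}$$
There are at most $\Gamma$ indices $\alpha$. The real linear forms $f^n_\alpha$ involve only marginals on at most $k$ particles. They can be evaluated in polynomial time on a sum of polynomially many product operators.

### D. The restarted filter

Fix an integer memory $\tau\ge1$. At each integer time $l$, start one replica filter from each $e^l_\alpha$, with its own coins, and run it for a time $\tau$ or until the horizon. For a real vector $y$, let $\hat\Phi_{t,l}[y]$ be the combination of their outputs with coefficients $y_\alpha$. Its exact counterpart is $\Phi_{t,l}[y]=\sum_\alpha y_\alpha\Phi_{t,l}e^l_\alpha$.

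The coefficients are grouped into generations $m\ge0$. Generation $m$ consists of vectors $y^m_l$, $m\le l\le m+\tau$. The first vector $y^0_0$ is the unit vector that selects $\bigotimes_j\sigma^j_0$. At time $n\ge1$, set
$$y^m_n=-f^n\Big(\sum_{l=m}^{n-1}\hat\Phi_{n,l}[y^m_l]\Big)\quad(n-\tau\le m<n),\qquad y^n_n=-\sum_{m=n-\tau}^{n-1}y^m_n.\tag{10}$$
Here and below, negative $m$ are omitted. Thus each generation hands its few-body part to the new one, and is discarded at age $\tau$. The output at a grid time $t\in[n,n+1)$ is
$$\hat X_t=\sum_{m=n-\tau+1}^{n}\ \sum_{l=m}^n\hat\Phi_{t,l}[y^m_l].\tag{11}$$

## IV. Main results

Both theorems concern the system of Section III-A, with a product initial state and bounded progressive local controls.

**Theorem 1 (sample size independent of $N$).** *For every model there is $c_0>0$ with the following property. If $T\ge1$ and $\sqrt\delta\le c_0/(RTN^3)$, the replica filter (6) started from $X_0$ satisfies, at every grid time $t\le T$,*
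$$\mathbb E_{\mathbb P}\|\hat\rho_t-\rho_t\|_1^2\le\frac{12\,e^{gt}}R .$$

**Theorem 2 (polynomial-time filtering).** *Assume (A1) and (A2). For all integers $N,T\ge1$ and all $\varepsilon\in(0,1)$, there are integers $\tau$, $R$ and $1/\delta_*$, at most $(2NT/\varepsilon)^C$, such that the restarted filter (11) with any step $\delta\le\delta_*$ satisfies, at every grid time $t\le T$,*
$$\mathbb E_{\mathbb P}\big[\min(2,\|\hat\rho_t-\rho_t\|_1)\big]\le\varepsilon .$$
*The algorithm is causal, and $\hat\rho_t$ is a sum of polynomially many product operators. For $\delta=\delta_*$, the total cost on $[0,T]$ is at most $(2NT/\varepsilon)^C$. The constant $C$ depends only on the model.*

The output in Theorem 2 has trace one but need not be positive. This is the reason for truncating the error at $2$.

### Proof of Theorem 1

**a) Purification.** Adjoin independent Brownian motions $Y'^{jc}$, and let $\mathbb E'$ denote the average over them alone. Put $\tilde Y^{jc}=\sqrt{\eta_c}\,Y^{jc}+\sqrt{1-\eta_c}\,Y'^{jc}$. Let $\Psi_0=X_0^{1/2}$ and
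$$d\Psi=\Big(-iH_t-\frac12\sum_{j,c}(L_c^\dagger L_c)^{(j)}\Big)\Psi\,dt+\sum_{j,c}L_c^{(j)}\Psi\,d\tilde Y^{jc}.\tag{12}$$
By Itô's formula, $X=\mathbb E'[\Psi\Psi^\dagger]$, and the propagator of (12) preserves mean-square norms.

Similarly, start $\psi^j_r$ from $(\rho_0^j)^{1/2}$ and multiply it on each step by
$$I+z^j_r:=G^j_r+\sum_c\sqrt{1-\eta_c}\,L_c\,\Delta Y'^{jc}.$$
Induction gives $x^j_{rr'}=\mathbb E'[\psi^j_r\psi^{j\dagger}_{r'}]$. Put $\Psi_r=\bigotimes_j\psi^j_r$ and $\bar\Psi=R^{-1}\sum_r\Psi_r$. Since the $Y'^{jc}$ are independent, $\hat X=\mathbb E'[\bar\Psi\bar\Psi^\dagger]$.

**b) One step.** Let $\nu=N\sqrt\delta\le1$. Condition on the past, including that of $Y'$. We say that a random operator has *size* $u$ if it maps every fixed unit vector to a vector of root-mean-square norm at most $Cu$.

Let $\mathsf U$ be the propagator of (12) over one step. Write
$$\bigotimes_j(I+z^j_r)=\mathsf U+\sum_a\xi_{ra}\mathbf D_{ra}+\mathsf E_r.\tag{13}$$
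We claim that $\mathsf E_r$ has size $\nu^2$ and that its mean has norm $O(\nu^3)$.

The drift matrix in (12) has norm $O(N)$, and there are $O(N)$ noises. By Itô's isometry, $\mathsf U-I$ has size $\nu$. Let $\mathsf A$ be the integral of the coefficients of (12) over the step. Iterating the integral equation once shows that $\mathsf U-I-\mathsf A$ has size $\nu^2$ and mean $O(\nu^3)$.

Now expand the tensor product. The quantity $\zeta=\sum_j\|z^j_r\|$ is at most $C\nu$ times one plus an average of absolute values of standard Gaussians. The terms of degree two therefore have size $\nu^2$. Those of higher degree are bounded by $\zeta^3e^\zeta$ and have size $\nu^3$. The terms of degree one sum to
$$\mathsf A+\sum_a\xi_{ra}\mathbf D_{ra}+i\delta H_{\rm int}+\delta\sum_a\Big(\frac12\sum_j(D_{ra}^2)^{(j)}-i\theta_ab_{ra}\big(\mathbf B_a-\tfrac N2b_{ra}\big)\Big).$$
The terms of degree two have mean $\delta\sum_a\sum_{i<j}D_{ra}^{(i)}D_{ra}^{(j)}+O(\nu^3)$. The claim follows from the identity
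$$\frac12\mathbf D_{ra}^2-i\theta_ab_{ra}\big(\mathbf B_a-\tfrac N2b_{ra}\big)=-\frac{i\theta_a}{2N}\mathbf B_a^2 .$$

**c) Variance.** The number $Nb_{ra}$ is the mean of $\mathbf B_a$ in the normalized product state of replica $r$. Variances add in a product state, so
$$\sum_a\mathbb E'\|\mathbf D_{ra}\Psi_r\|_2^2=\frac1N\sum_a\operatorname{tr}\Big((\mathbf B_a-Nb_{ra})^2\bigotimes_jx^j_{rr}\Big)\le g\,\mathbb E'\|\Psi_r\|_2^2.\tag{14}$$

Let $m_t=\max_r\mathbb E\mathbb E'\|\Psi_r\|_2^2$ and $\mathfrak e_t=\mathbb E\mathbb E'\|\bar\Psi-\Psi\|_2^2$. The coins are centered, mutually independent and independent of $\mathsf U$. Every inner product involving an $\mathsf E_r$ has mean $O(\nu^3)$ times the norms of the two vectors. For a product with $\mathsf U$, this follows by writing $\mathsf U=I+(\mathsf U-I)$. Hence (13) and (14) give
$$m_{t+\delta}\le(1+g\delta+C\nu^3)m_t,\qquad\mathfrak e_{t+\delta}\le\mathfrak e_t+\frac{g\delta}Rm_t+C\nu^3(1+m_t).$$
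Since $T\nu^3/\delta\le c_0/R$, a small $c_0$ gives $m_t\le2e^{gt}$ and $\mathfrak e_t\le3e^{gt}/R$.

In the Hilbert space with norm $\|\cdot\|_*=(\mathbb E'\|\cdot\|_2^2)^{1/2}$, the vectors $\Psi$ and $\bar\Psi$ purify $X$ and $\hat X$. Two pure states are at trace distance twice the sine of their angle. Taking partial traces,
$$\|\hat\rho-\rho\|_1^2\le4\|\bar\Psi-\Psi\|_*^2/\operatorname{tr}X .$$
Multiplying by the density $\operatorname{tr}X$ and taking expectations proves the theorem. ∎

We also have $\|\hat X-X\|_1\le\|\bar\Psi-\Psi\|_*(2\|\Psi\|_*+\|\bar\Psi-\Psi\|_*)$. The proof applies conditionally on $\mathcal F_l$ to a filter started at time $l$. Thus, under the same condition on $\delta$, if $R\ge3e^{g\tau}$ and $y$ is $\mathcal F_l$-measurable,
$$\mathbb E\big\|\hat\Phi_{t,l}[y]-\Phi_{t,l}[y]\big\|_1\le\varepsilon_1\,\mathbb E|y|,\qquad\varepsilon_1:=3\sqrt{3e^{g\tau}/R},\tag{15}$$
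for grid times $l\le t\le\min(l+\tau,T)$.

### Proof of Theorem 2

Put $\Theta_n=\chi_n(\mathrm{id}-\Lambda_n)\Phi_{n,n-1}$. Lemma 1 below provides $k$, the weights and $C_0\ge1$ such that
$$\mathbb E\big[\|\Theta_n\cdots\Theta_{m+1}e^m_\alpha\|_1\,\big|\,\mathcal F_m\big]\le C_0\,2^{-(n-m)}\qquad(n\ge m).\tag{16}$$
Let $\mathbb 1_n=\chi_1\cdots\chi_n$, with $\mathbb 1_0=1$. All times in this proof are at most $T$.

**a) Accuracy of the reference.** Under $\mathbb P$, the records are Brownian motions with bounded drifts, and (7) is linear with bounded coefficients. The usual Gronwall estimate for the Euler scheme on a unit interval gives $\mathbb E_{\mathbb P}\|\hat\gamma-\gamma_{n+1}\|_1^2\le C\delta$. Moreover, $\operatorname{tr}\gamma$ is a stochastic exponential with bounded coefficients, so $\mathbb E_{\mathbb P}(\operatorname{tr}\gamma_{n+1})^{-2}\le C$.

The relative error therefore has mean at most $C\sqrt\delta$. Event (8) holds when this error is below a small constant times $N^{-2}$ for every $j$. By Markov's inequality and a union bound,
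$$\mathbb P(\mathbb 1_T=0)\le CTN^3\sqrt\delta.\tag{17}$$

**b) One generation.** Define its exactly propagated value and its masses by
$$Z^m_t=\sum_{m\le l\le\min(t,m+\tau)}\Phi_{t,l}[y^m_l],\qquad u_m=\mathbb E[\mathbb 1_m|y^m_m|],\qquad\bar u_m=\sum_l\mathbb E[\mathbb 1_l|y^m_l|].$$
The masses are finite by (3), (9) and (15). For $m<n\le m+\tau$, rule (10) gives
$$\mathbb 1_nZ^m_n=\Theta_n(\mathbb 1_{n-1}Z^m_{n-1})-\sum_\alpha v_{n,\alpha}e^n_\alpha,$$
where
$$v_n=\mathbb 1_nf^n\Big(\sum_{l=m}^{n-1}\big(\hat\Phi_{n,l}[y^m_l]-\Phi_{n,l}[y^m_l]\big)\Big).$$
Applying (15) to $\mathbb 1_ly^m_l$ shows that $\mathbb E|v_n|\le\Gamma\varepsilon_1\bar u_m$. Iterating the recursion and using (16),
$$\mathbb E[\mathbb 1_n\|Z^m_n\|_1]\le C_0\big(2^{-(n-m)}u_m+2\Gamma\varepsilon_1\bar u_m\big).\tag{18}$$

On the other hand, (3), (9) and (10) give
$$\mathbb E[\mathbb 1_n|y^m_n|]\le\Gamma\,\mathbb E[\mathbb 1_{n-1}\|Z^m_{n-1}\|_1]+\Gamma\varepsilon_1\bar u_m .$$
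Summing over $n$ yields $\bar u_m\le3C_0\Gamma u_m+3C_0\tau\Gamma^2\varepsilon_1\bar u_m$. We require
$$6C_0\tau\Gamma^2\varepsilon_1\le1,\tag{19}$$
so that $\bar u_m\le6C_0\Gamma u_m$. Put
$$\varepsilon_2=C_02^{-\tau}+12C_0^2\Gamma^2\varepsilon_1 .$$
By (18), the discarded operator $\mathbb 1_{m+\tau}Z^m_{m+\tau}$ has mean trace norm at most $\varepsilon_2u_m$. By (15), the mean Monte Carlo error of a generation in use, with the indicator included, is at most $\varepsilon_1\bar u_m\le\varepsilon_2u_m$.

**c) Sum over generations.** Rule (10) makes $\sum_my^m_l=0$ for every $l\ge1$. Therefore
$$\sum_{m\le t}Z^m_t=\Phi_{t,0}\Big(\bigotimes_j\sigma^j_0\Big).$$
The initial error $\|\bigotimes_j\sigma_0^j-X_0\|_1$ is at most $\varepsilon/16$. By (3), neither this error nor a discarded generation grows afterwards. Hence, for grid times $t\in[n,n+1)$,
$$\mathbb E[\mathbb 1_n\|\hat X_t-X_t\|_1]\le\frac\varepsilon{16}+\varepsilon_2\sum_{m\le n}u_m.\tag{20}$$
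The same bound holds for the right side of (11) evaluated at $t=n+1$, and $y^{n+1}_{n+1}$ is the image of that operator under $f^{n+1}$. Consequently
$$u_{n+1}\le\Gamma\Big(1+\frac\varepsilon{16}+\varepsilon_2\sum_{m\le n}u_m\Big),\qquad u_0=1 .$$
We require
$$2\Gamma(T+1)\varepsilon_2\le\varepsilon/16.\tag{21}$$
By induction $u_m\le2\Gamma$ for all $m$, and the right side of (20) is at most $\varepsilon/8$.

If $e:=\|\hat X_t-X_t\|_1/\operatorname{tr}X_t\le\frac12$, then $\|\hat\rho_t-\rho_t\|_1\le2e/(1-e)$. So in all cases $\min(2,\|\hat\rho_t-\rho_t\|_1)\le4e$. Changing the measure,
$$\mathbb E_{\mathbb P}\big[\min(2,\|\hat\rho_t-\rho_t\|_1)\big]\le\varepsilon/2+2\,\mathbb P(\mathbb 1_T=0).$$

**d) Cost.** Conditions (19) and (21) hold when
$$\tau=\lceil\log_2(C\Gamma T/\varepsilon)\rceil,\qquad\varepsilon_1\le\frac{\varepsilon}{C\tau T\Gamma^3}.$$
Since $e^{g\tau}$ is then polynomial in $NT/\varepsilon$, a polynomial $R$ achieves this value of $\varepsilon_1$. Take $1/\delta_*=\lceil CRTN^3/\varepsilon\rceil^2$. This validates (15) and makes (17) at most $\varepsilon/4$.

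At most $\Gamma(\tau+1)$ replica filters run at once. Each costs $O(NR^2)$ on each of the $T/\delta$ steps. The reference and the updates (10) also have polynomial cost. ∎

We now establish (16), which is where the assumptions are used.

**Lemma 1 (decay of the many-body remainder).** *Under (A1) and (A2), there are an integer $k$, real weights $w_0,\dots,w_k$ and a constant $C_0$, depending only on the model, such that (16) holds for every $N$ and all controls.*

*Proof.* We lift the dynamics to a larger space in which the reference is pure and excitations above it are damped. In a) and b), fix an interval $[n,n+1]$ and a particle $j$.

**a) Splitting the noise.** For any $\sigma\in S_d$,
$$\operatorname{tr}(x)I-d\,x=\big(\operatorname{tr}(x)\sigma-x\big)+\sum_{u,v=1}^d\mathcal D\big[(I-\sigma)^{1/2}|u\rangle\langle v|\big]x .$$
Take $\sigma=\gamma_t/\operatorname{tr}\gamma_t$ and use (4). We obtain a constant Hermitian $h'$ and finitely many continuous adapted matrices $J_\mu$ such that
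$$\sum_c(1-\eta_c)\mathcal D[L_c]x=\kappa\big(\operatorname{tr}(x)\sigma-x\big)-i[h',x]+\sum_\mu\mathcal D[J_\mu]x.\tag{22}$$
The first term on the right vanishes at $x=\gamma_t$.

**b) A lift with a pure reference.** Regard $\mathfrak h=M_d$, with the Hilbert–Schmidt product, as $\mathbb C^d\otimes\mathbb C^d$. Physical operators act by left multiplication. Right multiplications act on the second factor, the ancilla. The reduced state of a vector $s$ is $ss^\dagger$.

Given $s_n$ with $s_ns_n^\dagger=\sigma^j_n$, starting with $s_0=(\sigma_0^j)^{1/2}$, solve the linear equation
$$\begin{aligned}ds={}&\Big(-i(h^j+h')-\frac12\sum_cV_c^\dagger V_c+\frac12\sum_\mu\big(J_\mu\gamma J_\mu^\dagger\gamma^{-1}-J_\mu^\dagger J_\mu\big)\Big)s\,dt+\sum_cV_cs\,dY^{jc}\\&-i\sum_cF_cs\,d\bar Y^c-\frac1N\sum_c\Big(iF_cV_c+\frac12F_c^2\Big)s\,dt.\end{aligned}\tag{23}$$
By (7) and (22), $\gamma$ solves the linear equation that Itô's formula gives for $ss^\dagger$. Hence $ss^\dagger=\gamma$, and $s$ is invertible. Let $p$ be the orthogonal projection of $\mathfrak h$ onto $s$, and let $q=1-p$.

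Following the absorber construction of [18], let $J'_\mu$ be right multiplication by $s^{-1}J_\mu s$, and put
$$\Xi=-i(h^j+h')-\frac12\sum_cV_c^\dagger V_c+\sum_\mu\Big(J_\mu'^\dagger J_\mu-\frac12J_\mu^\dagger J_\mu-\frac12J_\mu'^\dagger J'_\mu\Big).$$
With $\tilde J_\mu=J_\mu-J'_\mu$, we have
$$\tilde J_\mu s=0,\qquad\Xi+\Xi^\dagger+\sum_cV_c^\dagger V_c+\sum_\mu\tilde J_\mu^\dagger\tilde J_\mu=0.\tag{24}$$
Since $J_\mu'^\dagger J_\mu s=J_\mu\gamma J_\mu^\dagger\gamma^{-1}s$, the drift in the first line of (23) equals $\Xi s$.

On operators on $\mathfrak h$, define the generator
$$\mathcal G_jx=\Xi x+x\Xi^\dagger+\sum_cV_cxV_c^\dagger+\sum_\mu\tilde J_\mu x\tilde J_\mu^\dagger+\kappa\big(\operatorname{tr}(x)p-x\big).$$
Let $\underline\Phi$ be the propagator, for operators on $\mathfrak h^{\otimes N}$, of
$$d\underline X=\Big(-i[H_{\rm int},\underline X]+\sum_j\mathcal G_j\underline X\Big)dt+\sum_{j,c}\big(V_c^{(j)}\underline X+\underline XV_c^{(j)\dagger}\big)dY^{jc}.\tag{25}$$
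Its coefficients are locally bounded, so it is positive by Remark 1. Under the partial trace over the ancillas, all terms containing $J'_\mu$ cancel by cyclicity, and $p$ becomes $\sigma$. By (22),
$$\operatorname{tr}_{\rm anc}\circ\,\underline\Phi=\Phi\circ\operatorname{tr}_{\rm anc}.\tag{26}$$

**c) Damping of excitations.** Let $\mathcal N=\sum_jq_j$ and $W=e^{\lambda\mathcal N}$, with $0<\lambda\le1$. For $\underline X\ge0$, we compute the drift of $\operatorname{tr}(W\underline X)$.

First omit $H_{\rm int}$ and the second line of (23). Distinct particles are then driven by independent noises, so the drift is a sum of one-particle contributions. To find these, let $dv=\Xi v\,dt+\sum_cV_cv\,dY^{jc}$. By (24),
$$d\langle s,v\rangle=\sum_c\langle s,K_cv\rangle\,dY^{jc},\qquad d\|s\|_2^2=\|s\|_2^2\sum_ck_c\,dY^{jc},$$
where $k_c=\operatorname{tr}(pK_c)$. Itô's formula shows that $\langle v,pv\rangle=|\langle s,v\rangle|^2/\|s\|_2^2$ has drift
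$$\sum_c|\langle s,(K_c-k_c)v\rangle|^2/\|s\|_2^2\ \ge0 .$$
The terms $\tilde J_\mu x\tilde J_\mu^\dagger$ add a nonnegative amount to the drift of $\operatorname{tr}(px)$. The last term of $\mathcal G_j$ adds $\kappa\operatorname{tr}(qx)$. By linearity, the drift of $\operatorname{tr}(px)$ is thus represented by an operator at least $\kappa q$, while $\operatorname{tr}x$ has no drift.

Now use $e^{\lambda q}=e^\lambda-(e^\lambda-1)p$ and $1-e^{-\lambda}\ge\lambda/2$. Tensoring with the other positive factors of $W$ and summing over $j$, these contributions total at most
$$-\frac{\kappa\lambda}2\operatorname{tr}(\mathcal NW\underline X).\tag{27}$$

**d) Cancellation of the interaction.** Let $d^\circ W$ be the differential of $W$ due to the first line of (23). Let $\partial_cW$ be the sum over $j$ of the coefficients of $dY^{jc}$ in it. The second line of (23) is produced by the rotation $U$ of Section III-C, which is the same for all particles. Conjugating by $U^{\otimes N}$ gives
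$$dW=d^\circ W-i\sum_c[\mathbf F_c,W]\,d\bar Y^c-\frac1N\sum_c\Big(i[\mathbf F_c,\partial_cW]+\frac12[\mathbf F_c,[\mathbf F_c,W]]\Big)dt .$$

Write $V_c=\frac12K_c+iK'_c$ with $K'_c$ Hermitian. The covariation of the $d\bar Y^c$ terms with (25) contributes the drift operator
$$-\frac i{2N}\sum_c\{\mathbf K_c,[\mathbf F_c,W]\}-\frac1N\sum_c[\mathbf K'_c,[\mathbf F_c,W]].$$
The interaction contributes
$$i[H_{\rm int},W]=\frac i{2N}\sum_a\theta_a\{\mathbf B_a,[\mathbf B_a,W]\}.$$
By (5), the two sums of anticommutators cancel exactly. The drift not counted in (27) is therefore $\operatorname{tr}(\mathcal R\underline X)$, where
$$\mathcal R=-\frac1N\sum_c\Big(\big[\mathbf K'_c+\tfrac12\mathbf F_c,[\mathbf F_c,W]\big]+i[\mathbf F_c,\partial_cW]\Big).$$

To bound $\mathcal R$, call $O=\sum_jo_j^{(j)}$ *small* if $p_jo_jp_j=q_jo_jq_j=0$ and $\|o_j\|\le C\lambda$. Its part $\sum_jp_jo_jq_j$ lowers $\mathcal N$ by one. By Cauchy–Schwarz, this part has norm at most $C\lambda\sqrt{Nl}$ on the eigenspace $\mathcal N=l$. The raising part is the adjoint of such an operator. Hence
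$$\|Ov\|+\|O^\dagger v\|\le C\lambda\sqrt N\,\|(\mathcal N+1)^{1/2}v\|.\tag{28}$$

If $\|M\|\le C$, the operators $O_\pm=W^{\pm1/2}\mathbf MW^{\mp1/2}-\mathbf M$ are small. It follows that $[\mathbf F_c,W]=W^{1/2}OW^{1/2}$ with $O$ small. The same holds for $\partial_cW$, because the coefficient of $dY^{jc}$ in $d^\circ p_j$ is $q_jV_cp_j+p_jV_c^\dagger q_j$. Finally,
$$[\mathbf M,W^{1/2}OW^{1/2}]=W^{1/2}\big([\mathbf M,O]+O_-O-OO_+\big)W^{1/2}.$$
The commutator $[\mathbf M,O]$ is a sum of one-particle terms, so its norm is at most $C\lambda N$. With (28), this gives
$$\mathcal R\le C_1(\lambda+\lambda^2\mathcal N)W.\tag{29}$$

The damping in (27) is linear in $\lambda$, whereas the coefficient of $\mathcal N$ in (29) is quadratic. This is why the coupling strength is unrestricted. Set
$$\lambda_+=\min\Big(1,\frac\kappa{4C_1}\Big),\qquad\lambda(t)=\lambda_+e^{-\kappa(n+1-t)/4},\qquad\lambda_-=\lambda_+e^{-\kappa/4}.$$
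Then $\dot\lambda-\kappa\lambda/2+C_1\lambda^2\le0$. By (27) and (29), $e^{-C_1t}\operatorname{tr}(e^{\lambda(t)\mathcal N}\underline X_t)$ is a nonnegative local supermartingale on $[n,n+1]$.

At time $n+1$ we pass to the computed reference. Write the final value of $s/\|s\|_2$ as $(\gamma/\operatorname{tr}\gamma)^{1/2}u$, with $u$ unitary, and restart from $s_{n+1}=(\sigma^j_{n+1})^{1/2}u$. The Powers–Størmer inequality [22] states that $\|x^{1/2}-y^{1/2}\|_2^2\le\|x-y\|_1$ for $x,y\ge0$. On event (8), each $p_j$ therefore moves by at most $1/N$ in norm. The new $W$ is at most $(1+2/N)^N\le e^2$ times the old one.

Let $\mathcal N_n$ denote $\mathcal N$ after the restart at time $n$, and define
$$\|\underline X\|_{n,\lambda}=\big\|e^{\lambda\mathcal N_n/2}\underline Xe^{\lambda\mathcal N_n/2}\big\|_1 .$$
Split the weighted operator into positive and negative parts. For Hermitian $\mathcal F_n$-measurable $\underline X$, we obtain
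$$\mathbb E\big[\chi_{n+1}\|\underline\Phi_{n+1,n}\underline X\|_{n+1,\lambda_+}\,\big|\,\mathcal F_n\big]\le C_2\|\underline X\|_{n,\lambda_-},\qquad C_2=e^{C_1+2}.\tag{30}$$

**e) Removing the few-body part.** We now convert the gain from $\lambda_-$ to $\lambda_+$ into a small factor. At time $n$, define $\underline{\mathcal T}_zx=zx+(1-z)\operatorname{tr}(x)p$ for each particle. Define $\underline\Pi_l$ and $\underline\Lambda_n$ from these maps as in Section III-C. Then $\operatorname{tr}_{\rm anc}\circ\,\underline\Lambda_n=\Lambda_n\circ\operatorname{tr}_{\rm anc}$.

For complex $z$,
$$\underline{\mathcal T}_zx=(p+zq)x(p+zq)+z(1-z)\,qxq+(1-z)\operatorname{tr}(qx)\,p .$$
Write $\operatorname{tr}(qx)p=\sum_v|s\rangle\langle v|x|v\rangle\langle s|$, where $v$ runs over an orthonormal basis of $s^\perp$. Share each scalar coefficient equally between the left and right factors. This gives $\underline{\mathcal T}_zx=\sum_iM_ixM_i'^\dagger$, where
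$$\begin{aligned}\sum_iM_i^\dagger e^{\lambda_-q}M_i&=p+\Big(e^{\lambda_-}\big(|z|^2+|z||1-z|\big)+|1-z|\Big)q\\&\le p+e^{\lambda_-}\big(|z|+|1-z|\big)^2q,\end{aligned}$$
and the same holds for the $M'_i$.

Choose $b>0$ with $(1+4b)^2\le e^{\lambda_+-\lambda_-}$. If $z$ is within distance $2b$ of $[0,1]$, the last expression is at most $e^{\lambda_+q}$. These operator inequalities tensorize. Cauchy–Schwarz on rank-one operators, followed by a singular value decomposition, gives
$$\Big\|\Big(\bigotimes_j\underline{\mathcal T}^j_z\Big)\underline X\Big\|_{n,\lambda_-}\le\|\underline X\|_{n,\lambda_+}.\tag{31}$$

As in [20], we map a disc into this neighborhood. Let
$$\varphi(\zeta)=-b\log\big(1-(1-e^{-1-1/b})\zeta\big).$$
For $|\zeta|\le1$, we have $-b\log2\le\operatorname{Re}\varphi\le1+b$ and $|\operatorname{Im}\varphi|\le\pi b/2$. Thus (31) applies at $z=\varphi(\zeta)$. Moreover $\varphi(0)=0$, and $\varphi(\zeta_0)=1$ for
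$$\zeta_0=\frac{1-e^{-1/b}}{1-e^{-1-1/b}}\in(0,1).$$

Consider the analytic function $\zeta\mapsto\sum_l\varphi(\zeta)^l\,\underline\Pi_l\underline X$. Its value at $\zeta_0$ is $\underline X$. By (31) and Cauchy's inequality, its Taylor coefficients have $\|\cdot\|_{n,\lambda_-}$ norm at most $\|\underline X\|_{n,\lambda_+}$. Its Taylor polynomial of degree $k$, evaluated at $\zeta_0$, is $\underline\Lambda_n\underline X$ for the real weights
$$w_l=\sum_{i=l}^k\zeta_0^i\,[\zeta^i]\varphi(\zeta)^l,$$
where $[\zeta^i]$ extracts a coefficient. Therefore
$$\|\underline X-\underline\Lambda_n\underline X\|_{n,\lambda_-}\le\frac{\zeta_0^{k+1}}{1-\zeta_0}\|\underline X\|_{n,\lambda_+}.\tag{32}$$

**f) Conclusion.** Choose $k$ with $C_2\zeta_0^{k+1}/(1-\zeta_0)\le\frac12$. The map $\chi_n(\mathrm{id}-\underline\Lambda_n)\underline\Phi_{n,n-1}$ preserves Hermiticity. By (30) and (32), it halves the $\lambda_-$ norm in conditional mean.

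Lift $e^m_\alpha$ by using $p_j$ on the unchanged particles and attaching a fixed ancilla state to the others. This lift has norm at most $e^{\lambda_-k}\le e^k$. Iterate the contraction and trace out the ancillas using (26). The weighted norm dominates the trace norm, so (16) holds with $C_0=e^k$. ∎

## V. Applications

### A. Classical simulation of noisy mean-field systems

A simulator can treat part of the noise as if it were observed. This removes the need for (A2).

**Theorem 3 (sampling the records).** *Assume (A1) and a product initial state, and let $A$ be arbitrary. Let $1/\delta_0$ and $T$ be positive integers. Suppose the bounded local controls are updated at multiples of $\delta_0$, as causal functions of the records sampled at those times. Then the law of the sampled records on $[0,T]$ can be simulated to total variation error $\varepsilon$. The simulation makes one call to the control law per update. Its remaining cost, including Gaussian draws, is polynomial in $N$, $T$, $1/\delta_0$ and $1/\varepsilon$.*

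*Proof.* Using (4), describe the same generator by the following channels:

- the $V_c$ and the $\sqrt{\kappa/2}\,E_\mu$, with efficiency one;
- a second copy of the $\sqrt{\kappa/2}\,E_\mu$ and the jump operators of $\mathcal L'$, with efficiency zero.

Absorb the Hamiltonian part of $\mathcal L'$ into $h^j$. The new model satisfies (A1) and (A2). The controls ignore the added records, so averaging the new linear filter over them recovers (2). The law of the original records is thus unchanged.

Run the restarted filter for the new model, with accuracy $\varepsilon'$ and a step $\delta\le\delta_*$ dividing $\delta_0$. At a grid time $t$, let $\hat m^{jc}_t$ be $\operatorname{tr}(K_c^{(j)}\hat\rho_t)$ clipped to $[-\|K_c\|,\|K_c\|]$. Draw the next increments as independent Gaussians with means $\delta\hat m^{jc}_t$ and variance $\delta$. This samples, on the grid, the law $\hat{\mathbb P}$ under which the records have the piecewise constant drift $\hat m$.

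The true drift is $m^{jc}_t=\operatorname{tr}(K_c^{(j)}\rho_t)$. Theorem 2 gives $\mathbb E_{\mathbb P}|m^{jc}_t-\hat m^{jc}_t|^2\le C\varepsilon'$ at grid times. The process $m^{jc}$ has bounded drift and $O(N)$ bounded diffusion coefficients, so its mean-square change within a step is at most $CN\delta$. By Girsanov's theorem, the relative entropy of $\mathbb P$ with respect to $\hat{\mathbb P}$ is
$$\frac12\,\mathbb E_{\mathbb P}\int_0^T\sum_{j,c}|m^{jc}_t-\hat m^{jc}_t|^2dt\le CNT(\varepsilon'+N\delta).$$
Take $\varepsilon'$ and $N\delta$ below $\varepsilon^2/(CNT)$ and apply Pinsker's inequality. ∎

### B. Qubit examples

The example of [1] has the exchange interaction $A=\frac12(\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y)$ and the single channel $\sigma_z$. Here $g=1$. Theorem 1 gives mean-square error at most $12e^t/R$ for every $N$, every efficiency and every bounded local feedback. The cost is polynomial for horizons $T=O(\log N)$. This example satisfies neither (A1) nor (A2).

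Now suppose that $\sigma_z$ is detected with efficiency in $(0,1)$, and add thermal relaxation through $\sigma_-$ and $\sigma_+$ at any positive rates. Then (A1) holds and Theorem 3 applies. For an Ising interaction $A\propto\sigma_z\otimes\sigma_z$, (A2) also holds, so Theorem 2 applies. For the exchange interaction, Theorem 2 applies once any fraction in $(0,1)$ of the $\sigma_-$ emission is detected by heterodyne measurement.

## VI. Conclusions

For product initial states and bounded local feedback, assumptions (A1) and (A2) make the full $N$-particle Belavkin filter computable in time polynomial in the number of particles, the horizon and the inverse accuracy. The guarantee holds in closed loop and concerns the true conditional state under the controls actually applied. Under (A1) alone, a mean-field device with sampled local feedback produces records that can be simulated classically, at any fixed positive noise level.

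The degree of the polynomial given by the proof is very large when the noise or the measurement is weak compared with the coupling. We make no claim about the practical speed of the restarted filter. We have not determined whether (A2) is necessary for filtering, whether dephasing alone can replace (A1), or whether the cost per unit time can be made independent of $T$.

## References

[1] S. Chalal, N. H. Amini, G. Guo. On the mean-field Belavkin filtering equation. arXiv:2303.09667, 2023.

[2] V. N. Kolokoltsov. Quantum mean-field games. *Ann. Appl. Probab.* 32:2254–2288, 2022.

[3] V. N. Kolokoltsov. The law of large numbers for quantum stochastic filtering and control of many-particle systems. *Theor. Math. Phys.* 208:937–957, 2021.

[4] A. de Bouard, G. Guo, T. Hérouard. Infinite dimensional mean-field Belavkin equation: well-posedness and derivation. arXiv:2507.19231, 2025.

[5] G. Guo. Propagation of chaos for Belavkin equations beyond pure states. arXiv:2606.29557, 2026.

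[6] S. Kar. A dynamic central limit theorem for mean-field quantum filtering. arXiv:2609.13346, 2026.

[7] W. Liang, J. Zhang, G. Guo, D. Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111, 2026.

[8] P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25:2809–2866, 2015.

[9] M. R. Hush, A. R. R. Carvalho, J. J. Hope. Scalable quantum field simulations of conditioned systems. arXiv:0901.4391, 2009.

[10] Z. Li, A. Delmonte, X. Turkeshi, R. Fazio. Monitored long-range interacting systems: spin-wave theory for quantum trajectories. arXiv:2405.12124, 2024.

[11] M. Lutz, R. Trivedi, J. I. Cirac. Classical and quantum simulation of all-to-all quantum dynamics in logarithmic space. arXiv:2609.40162, 2026.

[12] A. Angrisani, R. Puig, Y. Teng, Z. Holmes. Dissipation accelerates quantum and classical simulation of open-system dynamics. arXiv:2609.40174, 2026.

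[13] R. Trivedi, J. I. Cirac. Transitions in computational complexity of continuous-time local open quantum dynamics. *Phys. Rev. Lett.* 129:260405, 2022.

[14] I. Carusotto, Y. Castin, J. Dalibard. The N boson time dependent problem: an exact approach with stochastic wave functions. arXiv:cond-mat/0003399, 2000.

[15] P. Rouchon, J. F. Ralph. Efficient quantum filtering for quantum feedback control. *Phys. Rev. A* 91:012118, 2015.

[16] J. Cerrillo, J. Cao. Non-Markovian dynamical maps: numerical processing of open quantum trajectories. *Phys. Rev. Lett.* 112:110401, 2014.

[17] P. Pickl. A simple derivation of mean field limits for quantum systems. *Lett. Math. Phys.* 97:151–164, 2011.

[18] K. Stannigel, P. Rabl, P. Zoller. Driven-dissipative preparation of entangled states in cascaded quantum-optical networks. *New J. Phys.* 14:063014, 2012.

[19] D. Kafri, J. M. Taylor, G. J. Milburn. A classical channel model for gravitational decoherence. *New J. Phys.* 16:065020, 2014.

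[20] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[21] A. Barchielli, M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case.* Springer, 2009.

[22] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16:1–33, 1970.
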